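# Matching Greedy Takes Linear Memory in Streaming Submodular Maximization with On-Demand Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

In streaming submodular maximization with on-demand requests, $N$ items arrive one by one and a user visits $T$ times at unknown moments. Each visit must be answered irrevocably with at most $k$ of the items seen so far. Greedy is $1/2$-competitive but stores the whole stream. For a single visit, ratio $1/2-\varepsilon$ is attainable by storing $O(k/\varepsilon)$ items. We prove that these two guarantees cannot be combined.

For every $k$ and a suitable fixed upper bound on $T$, every $0.497$-competitive algorithm, randomized or not, needs $\Omega(N)$ bits of per-user memory. This holds for coverage of $O(\log N)$ topics with click probabilities in $\{0,1\}$, even if the topics of all past items can be read for free. Knowing $T$ does not restore the ratio $1/2$: for all large $k$, two visits already keep sublinear-memory algorithms a constant below it.

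We also measure the cost of small memory in the number of items shown. For general monotone submodular set functions, greedy is $(1-\varepsilon)$-competitive if it may show $k/\varepsilon$ items per visit. Deterministic algorithms that store $o(N)$ items need $(e-o(1))k/\varepsilon$ as $\varepsilon\to0$, and we give one for which $4k/\varepsilon$ suffice.

## 1 Introduction

The ratio $1/2$ arises in two basic forms of monotone submodular maximization. It is optimal for choosing $k$ items in one pass with small memory [1, 6, 11]. It is also the guarantee of greedy when a solution must be built in irrevocable stages [7].

Wang, Tu, Oettershagen and Gionis [13] introduced a problem that has both restrictions, *streaming stochastic submodular maximization with on-demand requests* (S3MOR). News items arrive in a stream. Whenever the user visits, the system shows a *slate* of at most $k$ items, and the goal is to maximize the expected number of topics covered by the clicked items. Their algorithm LMGreedy is $1/2$-competitive and keeps the entire stream. Their algorithms Storm and Storm++ need only an upper bound $T'$ on the number $T$ of visits and use memory independent of the stream length, but guarantee at most $1/4$.

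This leaves a basic question. *Can an algorithm with small memory match LMGreedy?* Neither restriction alone rules this out. We show that together they do.

**Competitive ratio.** An algorithm is *$c$-competitive* if, on every fixed stream, its expected value is at least $c\cdot\mathrm{OPT}$. Here OPT is the value of the best slates chosen with knowledge of the whole stream.

**Space complexity.** As in [13], the items themselves lie in shared storage, which is free. We count per-user storage, which holds identifiers and the user's click probabilities.

*Table 1: Competitive ratios. In the upper bounds, $N\to\infty$ with the other parameters fixed. The last three rows concern general monotone submodular set functions and compare slates of size $\beta k$ with an optimum that uses size $k$.*

| Result | Setting | Space | Ratio |
|---|---|---|---|
| LMGreedy [13] | $T$ unknown | $\Theta(N+kT)$ | $1/2$ |
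| Storm [13] | $T\le T'$ | $O(kT')$ | $1/(4(T'-T+1))$ |
| Storm++ [13] | $T\le T'$ | $O(kT'^2/\delta)$ | $1/(8\delta)$ |
| **Theorem 3.2** | $T\le T'$, suitable $T'$, randomized | $o(N)$ bits | $<0.497$ |
| **Theorem 3.4** | $T=2$ known, $k$ large, randomized | $o(N)$ bits | $<1/2-\varepsilon_0$ |
| Greedy [7] | slates $\beta k$ | $\Theta(N)$ items | $\beta/(\beta+1)$ |
| **Theorem 4.1** | slates $\beta k$, $\beta\to\infty$, suitable $T'$, deterministic | $o(N)$ items | $\le 1-(e-o(1))/\beta$ |
| **Theorem 4.2** | slates $\beta k$, $T\le T'$, deterministic | $O(\beta kT'\log(kT'/\varepsilon))$ items | $(1-2\varepsilon)\beta/(\beta+4)$ |

**Our contributions.**

- For every $k$ and a suitable $T'$, ratio $0.497$ for S3MOR requires $\Omega(N)$ bits. So the linear memory of LMGreedy is necessary for its ratio.
- For large $k$, ratio $1/2-\varepsilon_0$ requires $\Omega(N)$ bits even if $T=2$ is known, where $\varepsilon_0>0$ is an absolute constant. This is sharp in $T$, since ratio $1/2-\varepsilon$ is attainable for $T=1$.
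- No one-pass algorithm with $o(N)$ bits can order the items so that every prefix is a $0.497$-approximation. Offline, the greedy order achieves $1-1/e$ at every prefix [12].
- For deterministic algorithms and general monotone submodular set functions, small memory costs a factor between $e$ and $4$ in slate size, relative to greedy's guarantee, as the target ratio tends to $1$.

**Notation and background.** We write $[j]=\{1,\dots,j\}$ and $f(X\mid A)=f(X\cup A)-f(A)$. Appendix A lists the standard facts we use. Appendices B and C contain the proofs.

### Related work

The closest lower bound is that of Feldman, Norouzi-Fard, Svensson and Zenklusen [6]. They show that small memory cannot beat $1/2$ under a cardinality constraint, using coverage functions that hide each optimal item among indistinguishable decoys. We use their idea of hiding, and the usual information argument for the INDEX problem. Our building block is a stationary instance of this kind. What is new is that it gives every topic a random *exposure*, which later parts of the stream exploit. Random deactivation also drives the hardness of online submodular welfare due to Kapralov, Post and Vondrák [10].

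S3MOR reduces to maximization under a partition matroid [13]. For such matroids, ratio $0.3178$ is attainable with preemption [3] and in streams [5]. Hajiaghayi, Mittal and Monemizadeh [8] recently proved it optimal for streaming with memory near-linear in the rank, even when the set system is known in advance. Their instances tie each item to one part, whereas an S3MOR item may be shown at any later visit. Moreover, if the output is due only at the end, ratio $1/2-\varepsilon$ is attainable with memory depending only on the rank and $\varepsilon$ [9]. Our bounds hold against any such memory, so they depend on irrevocability.

Orderings that serve several budgets have been studied offline [2] and in streams [14]. The constants $e$ and $4$ in Section 4 are those of online bidding [4], and our algorithm combines its doubling rule with the threshold sets of [1].

## 2 Streaming submodular maximization with on-demand requests

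**Problem setting.** There are $d$ topics. At step $i\in[N]$ the algorithm receives an item, consisting of a topic set $V_i$ and a click probability $p_i$, together with a bit indicating a visit. At the $t$-th visit it presents a set $\mathcal S^t$ of at most $k$ items that have already arrived. It knows $k$ and an upper bound $T'\ge T$.

**Problem 2.1 (S3MOR [13]).** Choose the slates online so as to maximize
$$f(\mathcal S)=\sum_{j=1}^d\Big(1-\prod_{t\in[T]}\ \prod_{i\in\mathcal S^t:\,j\in V_i}(1-p_i)\Big).$$

If all $p_i\in\{0,1\}$, then $f$ counts the topics covered by presented items with $p_i=1$. An *empty item* has no topics. We use empty items to carry visits and to pad streams to a common length.

**Bit model.** In Section 3 the algorithm keeps at most $S$ bits between steps. It has unlimited time and a read-only random tape, and it knows $N$. It may freely read its past slates and the topic sets of all items that have arrived, and it may present any such item by naming its position. The probability $p_i$ is shown only at step $i$, so remembering it costs per-user storage.

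**Item model.** In Section 4 the objective is a monotone submodular set function $f$ with $f(\emptyset)=0$, evaluated on the union of the slates. The algorithm stores at most $M$ items between steps, and its other memory is unlimited. An item is *accessible* if it is stored, is the current item, or has already been presented. The algorithm may query $f$ only on sets of accessible items and may present only accessible items.

## 3 Lower bounds with limited memory

We first reduce S3MOR to a concave game in a few variables, and then analyze two instances of this game.

### 3.1 An idealized game

The stream consists of *blocks*, and a block consists of rounds. Each round offers many identically distributed random sets of topics. One of them is the *key*, and the others are *decoys*. A topic takes part in consecutive rounds until it falls into a key. Thus the keys cover almost all the topics of the block, but a small-memory algorithm can only present decoys.

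After scaling, the number of rounds in which a topic takes part is an exponential random variable $E$, its *exposure*. Presenting $x$ decoys per round covers the topic with probability $1-e^{-xE}$, whose mean is $x/(1+x)$. At $x=1$ this is the familiar $1/2$. Once a block has passed, later blocks may depend on the exposures.

Formally, a *blueprint* has budgets $s_1,\dots,s_m>0$, an integer $Q\ge1$, a threshold $a>0$, and regions $R_1,\dots,R_m$. The regions are events concerning a random topic with the following independent attributes:

- a bit $\omega$, with a specified distribution;
- a label $L$, uniform on $\{0,\dots,Q-1\}$;
- exposures $E_1,\dots,E_m$, each exponential with mean $1$.

We require $R_1=\{\omega=1\}$. Every other region is determined by $\omega$, $L$ and the event $\{E_1>a\}$. The *value* of the blueprint at $x\in\mathbb R_{\ge0}^m$ is
$$\Phi(x)=\mathbb E\Big[1-\exp\Big(-\sum_{b=1}^m x_bE_b\mathbf 1_{R_b}\Big)\Big].$$
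This function is nondecreasing and concave.

**Lemma 3.1.** *Fix a blueprint and $\eta>0$. For every sufficiently large $n$ there is $\gamma>0$ such that the following holds for all sufficiently large $N$. There is a random sequence of $m$ blocks, with at most $N/2$ items in total, $d=O(\log N)$ topics and click probabilities in $\{0,1\}$, that has these two properties.*

*(a) Block $b$ contains at most $s_bn$ designated key items. For $I\subseteq[m]$ and $q\in\{0,\dots,Q\}$, the key items of the blocks in $I$, together with at most $(q/Q)s_1n$ key items of block 1, have expected value at least*
$$\Big(\Pr\Big[(R_1\cap\{L<q\})\cup\bigcup_{b\in I}R_b\Big]-\eta\Big)d.$$

*(b) Form a stream of length $N$ from an initial segment of the blocks by inserting empty items between and after blocks, in a fixed pattern. Suppose that visits occur only at these empty items and that $kT\le2n$. Let an algorithm use at most $\gamma N$ bits, and let $x_bs_bn$ be the number of items it presents from block $b$. Then, with probability at least $1-\eta$, its value is at most $(\Phi(x)+\eta)d$.*

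### 3.2 An unknown number of visits

We use two blocks. The first is long and involves every topic. The second is short and involves only the topics of high exposure in the first.

If the user leaves early, the optimum consists of the keys of the second block. To obtain half of its value, the algorithm must spend nearly all early slots on that block. If the user stays, most of the topics so covered would have been covered anyway by decoys of the first block. The early slots are then largely wasted, and the first block leaves almost no margin above $1/2$ to pay for them.

**Theorem 3.2.** *For every $k\ge1$ there are $T_0$ and $\gamma>0$ such that, for all sufficiently large $N$, every $0.497$-competitive randomized algorithm for S3MOR with $T'=25T_0$ uses more than $\gamma N$ bits. This holds with $O(\log N)$ topics, click probabilities in $\{0,1\}$, and the promise that $T\in\{T_0,25T_0\}$.*

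In the hard streams, all visits follow all nonempty items. Taking $k=1$, any ordering of the items can be used to answer the visits one by one. This gives the following consequence.

**Corollary 3.3.** *There is a constant $n$ with the following property. Suppose a one-pass algorithm for maximum coverage, in the bit model, outputs a sequence of $n$ items such that, for each $t\le n$, the first $t$ items have expected value at least $0.497$ times that of the best $t$ items. Then it uses $\Omega(N)$ bits.*

### 3.3 Two visits known in advance

When $T$ is known, later arrivals can create the same conflict. After the first visit, either nothing more arrives, or a third block arrives and claims the second slate. In the idealized game each case allows ratio exactly $1/2$, but the two cases require different first slates.

**Theorem 3.4.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for every sufficiently large $k$. There is $\gamma>0$ such that, for all sufficiently large $N$, every $(1/2-\varepsilon_0)$-competitive randomized algorithm for S3MOR with $T=2$ known in advance uses more than $\gamma N$ bits. This holds with $O(\log N)$ topics and click probabilities in $\{0,1\}$.*

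## 4 The price of small memory in slate size

The margin below $1/2$ in Section 3 is small. We now show that the cost of small memory can also be a constant factor. We work in the item model and let the algorithm present $K=\beta k$ items per visit, while the optimum still presents $k$.

With full memory, greedy is $\beta/(\beta+1)$-competitive by the argument of [7]. Indeed, let $A$ be its final set. Each of its $K$ choices at a visit gains at least $f(o\mid A)$ for every available item $o$. Hence $\mathrm{OPT}\le f(A)+f(A)/\beta$.

### 4.1 A lower bound

**Theorem 4.1.** *For every $c\in(0,e)$ there is $\beta_0$ such that, for every integer $\beta\ge\beta_0$ and every $k\ge1$, there are $T'$ and $\gamma>0$ with the following property. For all sufficiently large $N$, every deterministic algorithm in the item model that presents at most $\beta k$ items per visit and is $(1-c/\beta)$-competitive stores more than $\gamma N$ items.*

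The stream has one group of items for each of many possible values of $T$. The hidden items of a group keep their full marginal value until the algorithm has presented enough items from that group or earlier ones. A counting argument shows that this cannot happen in time for every value of $T$. As in the tightness example of [13], a last item then duplicates what the algorithm has shown.

### 4.2 A memory-efficient algorithm

The following algorithm keeps one first-in-first-out queue $Q_j$ for each threshold $2^j$, $j\in\mathbb Z$.

**Algorithm 1: Queues.** *Input:* $k$, $K$, $T'$ and $\varepsilon\in(0,1/2)$.

1. Start with $A=\emptyset$ and all queues empty. Let $\mu$ denote the largest singleton value seen so far. Call level $j$ *active* if $2^j\ge\varepsilon\mu/(kT')$.
2. When an item $v$ with $f(\{v\})>0$ arrives, update $\mu$ and discard the queues of inactive levels. For each active level $j$ with $2^j\le\mu$, append $v$ to $Q_j$ if $f(v\mid A\cup Q_j)\ge2^j$ and $|Q_j|<KT'$.
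3. At a visit, repeat $K$ times: if some queue is nonempty, remove the head of the highest nonempty queue and add it to both the slate and $A$.

**Theorem 4.2.** *Let $K=\beta k$ be a positive integer, let $T\le T'$, and let $f$ be a monotone submodular set function with $f(\emptyset)=0$. Algorithm 1 is $(1-2\varepsilon)\beta/(\beta+4)$-competitive. It stores $O(KT'\log(kT'/\varepsilon))$ items, makes $O(\log(kT'/\varepsilon))$ oracle calls per arrival, and makes none to answer a visit.*

Thus, for target ratio $1-\varepsilon$ with $\varepsilon\to0$, slates of size $\lceil k/\varepsilon\rceil$ suffice with full memory. With $o(N)$ stored items and a deterministic algorithm, size $(e-o(1))k/\varepsilon$ is necessary. Size $\lceil4k/\varepsilon\rceil$ is sufficient, by running Algorithm 1 with accuracy parameter $\varepsilon^2/2$.

## 5 Conclusion

Small memory and irrevocable outputs each allow a ratio arbitrarily close to $1/2$, but together they do not. For S3MOR, matching LMGreedy requires linear memory, even with randomization and, for large $k$, even with two visits.

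We have not determined the optimal small-memory ratio, and we did not optimize $0.497$ or $\varepsilon_0$. The instances of Section 3 use certain clicks, so the case of uniformly small click probabilities remains open. For larger slates, it remains to close the gap between $e$ and $4$ and to decide whether randomization helps.

# Appendix

## A Preliminaries

A set function is monotone and submodular if its marginal values $f(v\mid A)$, for $v\notin A$, are nonnegative and nonincreasing in $A$. Then $f(X\mid A)\le\sum_{v\in X}f(v\mid A)$.

By Hoeffding's inequality, the average of $d$ independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-2t^2d}$. For independent $Z_1,\dots,Z_M$ and any $\sigma$, mutual information satisfies $\sum_jI(Z_j;\sigma)\le H(\sigma)$.

For an exponential variable $E$ of mean $1$ and $x\ge0$,
$$\mathbb E[e^{-xE}]=\frac1{1+x},\qquad u(x):=\mathbb E\big[e^{-xE}\mathbf 1_{E>a}\big]=\frac{e^{-(1+x)a}}{1+x}.$$
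Note that $u'(x)=-u(x)\big(a+\frac1{1+x}\big)$.

The function $\Phi$ lies below each of its tangent planes. It is strictly concave if the support of the vector $(E_b\mathbf 1_{R_b})_{b\in[m]}$ spans $\mathbb R^m$.

## B Omitted proofs of Section 3

### B.1 Proof of Lemma 3.1

**The construction.** Let $\rho>0$ be small, depending only on the blueprint and $\eta$. Put
$$\Lambda=Q\lceil\rho^{-2}\rceil,\qquad n\ge\rho^{-3},\qquad n_b=Q\lfloor s_bn/Q\rfloor .$$
Block $b$ has $n_b$ rounds. Let $R=\sum_bn_b$, and choose an integer $B>2n$ with $2R/\log_2(B/2n)\le\eta/2$. Put $M=\lfloor N/(2BR)\rfloor$, and fix $\gamma>0$ such that $\gamma N\le M$ for large $N$.

Each round has $M$ topic sets and an independent uniform *key index* in $[M]$. Each set is carried by $B$ consecutive items. One of these $B$ items, chosen uniformly and independently of everything else, is *live* and has click probability $1$. The others have probability $0$. The *key item* of a round is the live item of its key set.

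Given the key indices, the $d$ topics are generated independently as follows. Draw the bit $\omega$. For each block $b$, draw a uniform start round $g_b\in[n_b-\Lambda]$. From that round on, the topic flips an independent coin with success probability $\rho$ for each of the $M$ sets of each round. It stops after the first round in which the coin of the key set succeeds, or after $\Lambda$ rounds. Let $D_b$ be the number of rounds in which it flips coins, and let $L=(g_1+D_1-1)\bmod Q$.

Define $\tilde R_b$ as $R_b$, with the event $\{E_1>a\}$ replaced by $\{\rho D_1>a\}$. The topic belongs to a set of block $b$ exactly when it lies in $\tilde R_b$ and its coin for that set succeeded.

We record two properties.

(P1) The key index of a round is independent of the earlier key indices and of all sets up to and including that round. This holds because all sets of a round are generated by the same rule.

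(P2) The variables $\omega,L,D_1,\dots,D_m$ are independent, and $L$ is uniform, because $Q$ divides $n_1-\Lambda$. With $\rho'=-\ln(1-\rho)$, we may couple them to the blueprint by $D_b=\min\{\lceil E_b/\rho'\rceil,\Lambda\}$. Under this coupling, $\rho D_b\to E_b$ almost surely as $\rho\to0$. Hence $\Pr[\tilde R_b\mathbin{\triangle}R_b]\to0$.

**Part (a).** A topic in $\tilde R_b$ belongs to the key set of its last round in block $b$, except with probability $(1-\rho)^\Lambda$, which tends to $0$. In block 1, take the rounds whose index modulo $Q$ is less than $q$. There are $(q/Q)n_1$ of them, and they include the last round of every topic with $L<q$. Part (a) now follows from (P2) for small $\rho$.

Part (b) follows from the next two lemmas and the monotonicity of $\Phi$.

**Lemma B.1.** *Under the assumptions of part (b), the algorithm presents a key item with probability at most $\eta/2$.*

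*Proof.* Fix a round with key index $\kappa$. Let $Z=(Z_1,\dots,Z_M)\in[B]^M$ record its live items, and let $X$ be all other randomness, including the algorithm's tape. Then $Z$ is independent of $X$.

Let $X^-$ consist of the tape, all sets up to and including this round, and the key indices and live items of earlier rounds. The memory state $\sigma$ after the round is a function of $(Z,X^-)$. By (P1), $\kappa$ is uniform and independent of $X^-$. Therefore
$$I(Z_\kappa;\sigma\mid X)=\frac1M\sum_{j=1}^MI(Z_j;\sigma\mid X^-)\le\frac{H(\sigma)}M\le1 .$$

No visit occurs during the round, and all later slates are functions of $(\sigma,X)$. They contain at most $2n$ of the $B$ items carrying the key set. Let $\pi$ be the probability that they contain the live one. Conditioning on whether this happens gives
$$\log_2B-1\le H(Z_\kappa\mid\sigma,X)\le1+\pi\log_2(2n)+(1-\pi)\log_2B .$$
Hence $\pi\le2/\log_2(B/2n)$. A union bound over the $R$ rounds finishes the proof. ∎

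**Lemma B.2.** *For small $\rho$ and a suitable $d=O(\log N)$, the following holds with probability at least $1-\eta/2$. Every family of at most $2n$ non-key sets, with $x_bs_bn$ sets from block $b$, covers at most $(\Phi(x)+\eta)d$ topics.*

*Proof.* Condition on the key indices, and fix a family by the positions of its sets. Let $\xi_{b,i}$ be the number of its sets in round $i$ of block $b$. The coins of non-key sets are independent of $\omega$ and of all $g_b$ and $D_b$. So a topic is uncovered with probability
$$\mathbb E\big[(1-\rho)^Y\big],\qquad Y=\sum_b\mathbf 1_{\tilde R_b}\sum_{i=g_b}^{g_b+D_b-1}\xi_{b,i}.$$

Condition further on $\mathcal H=(\omega,L,D_1,\dots,D_m)$, which determines all the regions. Then $g_1$ is uniform on one residue class modulo $Q$ in $[n_1-\Lambda]$, and every other $g_b$ is uniform on $[n_b-\Lambda]$. In both cases, for every $i$,
$$\Pr[g_b\le i<g_b+D_b\mid\mathcal H]\le\frac{D_b+Q}{n_b-\Lambda}.$$
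Jensen's inequality gives
$$\mathbb E\big[(1-\rho)^Y\big]\ge\mathbb E\Big[\exp\Big(-\sum_bx_b\tilde E_b\mathbf 1_{\tilde R_b}\Big)\Big],\qquad\tilde E_b=\rho'(D_b+Q)\frac{s_bn}{n_b-\Lambda}.$$

Under the coupling of (P2), $\tilde E_b\to E_b$ in probability as $\rho\to0$, uniformly over $n\ge\rho^{-3}$. Also $x_b\le2/s_b$, and $e^{-y}$ is bounded and Lipschitz for $y\ge0$. So for small $\rho$ the right side is at least $1-\Phi(x)-\eta/2$, for all families at once.

Given the key indices, the topics are independent. By Hoeffding's inequality, the family covers more than $(\Phi(x)+\eta)d$ topics with probability at most $e^{-\eta^2d/2}$. There are at most $(N+1)^{2n}$ families, so $d=O(n\eta^{-2}\log N)$ suffices for a union bound. ∎

### B.2 Proof of Theorem 3.2

Use the blueprint with $m=2$, $Q=1$, $\omega\equiv1$ and
$$s_1=1,\qquad s_2=\tfrac1{25},\qquad a=\ln7,\qquad R_2=\{E_1>a\}.$$
Then $\Pr[R_2]=1/7$, and
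$$\Phi(x)=\frac{x_1}{1+x_1}+u(x_1)\frac{x_2}{1+x_2}.$$

Apply Lemma 3.1 with a small $\eta$ and $n=25kT_0$, where $T_0$ is large. Both blocks arrive first. The *short* stream then has $T_0$ visits, and the *long* stream has $25T_0$. The two streams agree through visit $T_0$. By part (a), applied to block 2 and to block 1 respectively,
$$\mathbb E[\mathrm{OPT}_{\rm short}]\ge(\tfrac17-\eta)d,\qquad\mathbb E[\mathrm{OPT}_{\rm long}]\ge(1-\eta)d.$$

Run an algorithm with at most $\gamma N$ bits on both streams, using the same randomness. Let $z$ and $x$ be the vectors of part (b) for the short and the long stream. Then
$$z_1+\tfrac1{25}z_2\le\tfrac1{25},\qquad x_1+\tfrac1{25}x_2\le1,\qquad x_2\ge z_2 .$$
In particular $z_2\le1$.

**The short stream.** At the point $(0,1)$ we have
$$\Phi=\tfrac1{14},\qquad\partial_1\Phi=1-\tfrac{1+\ln7}{14}<0.79,\qquad\partial_2\Phi=\tfrac1{28}.$$
The tangent plane and the bound $z_1\le(1-z_2)/25$ give
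$$7\Phi(z)\le\tfrac12+\big(\tfrac{7\cdot0.79}{25}-\tfrac14\big)(1-z_2)=\tfrac12-0.0288\,(1-z_2).\tag{1}$$

**The long stream.** At the point $(1,1)$ we have
$$\Phi=\tfrac12+\tfrac1{196},\qquad\partial_1\Phi=\tfrac14-\tfrac{1/2+\ln7}{196}>0.2375,\qquad\partial_2\Phi=\tfrac1{392}.$$
Since $x_1-1\le-x_2/25$, the tangent plane gives
$$\Phi(x)\le\tfrac12+\tfrac1{392}-\big(0.0095-\tfrac1{392}\big)x_2\le0.5026-0.0069\,x_2\le0.4957+0.0069\,(1-z_2).\tag{2}$$

**Combining the two.** Add $\frac15$ of (1) to $\frac45$ of (2). The coefficient of $1-z_2$ is $-0.00576+0.00552<0$, so
$$\tfrac75\Phi(z)+\tfrac45\Phi(x)\le0.49656 .$$
By part (b), the algorithm's values satisfy
$$\mathbb E\big[\tfrac75\mathrm{ALG}_{\rm short}+\tfrac45\mathrm{ALG}_{\rm long}\big]\le(0.49656+O(\eta))d .$$
The same combination of the optima has expectation at least $(1-3\eta)d$. For small $\eta$, the algorithm is therefore not $0.497$-competitive. ∎

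### B.3 Proof of Theorem 3.4

Set $\theta=0.499$ and $s=0.002$, so that $2\theta+s=1$. Define $a$ and $W$ by
$$(1-\theta)e^{-(1+\theta)a}=s,\qquad W=1+\frac{\theta+s}{1+\theta}.$$
Then $e^{(1-\theta)a}=250.5^{\,0.501/1.499}>250^{1/3}>4$.

Use the blueprint with $m=3$, $Q=1000$, $\Pr[\omega=1]=1/W$ and $(s_1,s_2,s_3)=(2,s,1)$. Let
$$P=R_1\cap\{L<499\},\qquad R_2=(R_1\setminus P)\cap\{E_1>a\},$$
and let $R_3$ be the complement of $P\cup R_2$. Summing the uncovered mass over $P$, $R_2$ and $R_3$ gives
$$W(1-\Phi(x))=\frac\theta{1+x_1}+\frac{(1-\theta)u(x_1)}{1+x_2}+\frac{(1-\theta)\big(\frac1{1+x_1}-u(x_1)\big)+W-1}{1+x_3}.\tag{3}$$
By the criterion in Appendix A, $\Phi$ is strictly concave.

Apply Lemma 3.1 with $n=k$. Blocks 1 and 2 arrive, followed by the first visit. In stream I, only empty items arrive before the second visit. In stream II, block 3 arrives before the second visit.

In stream I, the optimum can present all key items of block 1. Hence $\mathbb E[\mathrm{OPT}_{\rm I}]\ge(1/W-\eta)d$.

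In stream II, use part (a) with $I=\{2,3\}$ and $q=499$. The required items from blocks 1 and 2 number at most $(2\theta+s)k=k$, so they fit in the first slate. Those from block 3 fit in the second. Hence $\mathbb E[\mathrm{OPT}_{\rm II}]\ge(1-\eta)d$.

**Stream I.** Here $x_3=0$ and $2x_1+sx_2\le2$. At $(1,0,0)$, equation (3) gives $W\Phi=1/2$ and
$$\frac{W\partial_1\Phi}2=\frac18,\qquad\frac{W\partial_2\Phi}s=\frac{(1-\theta)e^{-2a}}{2s}=\frac{e^{-(1-\theta)a}}2<\frac18 .$$
By strict concavity, $W\Phi(x)\le1/2$ on this feasible set, with equality only at $(1,0,0)$.

**Stream II.** Here $2x_1+sx_2+x_3\le2$, and the point $(\theta,1,1)$ meets this constraint with equality. At this point the right side of (3) equals
$$\frac\theta{1+\theta}+\frac{1-\theta}{2(1+\theta)}+\frac{W-1}2=\frac W2,$$
so $\Phi=1/2$.

Now differentiate (3) at the same point. The terms containing $u'$ cancel because $x_2=x_3$. Using $(1-\theta)u(\theta)=s/(1+\theta)$ and the definition of $W$, we obtain
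$$\frac{W\partial_1\Phi}2=\frac{W\partial_2\Phi}s=W\partial_3\Phi=\frac1{4(1+\theta)}.$$
By strict concavity, $\Phi(x)\le1/2$ on this feasible set, with equality only at $(\theta,1,1)$.

**The two maxima are incompatible.** Run the algorithm on both streams with the same randomness. Let $z$ describe its common first slate, and let $x^{\rm I}$ and $x^{\rm II}$ describe everything it presents in the two streams. Write $\|y\|=2y_1+sy_2+y_3$. The triple lies in the compact set defined by
$$z\ge0,\quad z_3=x_3^{\rm I}=0,\quad\|z\|\le1,\qquad x\ge z\ \text{ and }\ \|x-z\|\le1\ \text{ for }x\in\{x^{\rm I},x^{\rm II}\}.$$

On this set, the continuous function $\frac12\big(W\Phi(x^{\rm I})+\Phi(x^{\rm II})\big)$ is at most $1/2$. Equality would require $x^{\rm I}=(1,0,0)$, which forces $z_2=0$. It would also require $x^{\rm II}=(\theta,1,1)$. In that case block 3 fills the second slate, which forces $z_2=1$. So the maximum is $1/2-2\varepsilon_0$ for an absolute constant $\varepsilon_0>0$.

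By part (b), an algorithm with at most $\gamma N$ bits satisfies
$$\tfrac12\mathbb E[W\cdot\mathrm{ALG}_{\rm I}+\mathrm{ALG}_{\rm II}]\le\big(\tfrac12-2\varepsilon_0+O(\eta)\big)d .$$
The same combination of the optima has expectation at least $(1-O(\eta))d$. Taking $\eta$ small proves the theorem. ∎

## C Omitted proofs of Section 4

### C.1 Proof of Theorem 4.1

**Parameters.** Fix $c_1\in(c,e)$. Choose $\eta>0$ so small that
$$\frac{c_1}e<1-2\eta\qquad\text{and}\qquad\frac{c_1(1-\eta-\eta^2)}{(1+\eta)^2+\eta}>c .$$
Choose a rational $r>1$ with $c_1r/e\le1-2\eta$. Then choose an integer $J$ with
$$(1-2\eta)\big(J-1+1/\ln r\big)\le(1-\eta)J.$$
Let $\beta\ge\beta_0:=c_1(1+\eta)J/\eta^2$, and put $\Delta=c_1/\beta\le\eta$.

Pick $T_1\ge\beta/\eta$ such that $T_j=T_1r^{j-1}$ is an integer for all $j\in[J]$. Set
$$T'=T_J+1,\qquad K=\beta k,\qquad n_j=KT_j,\qquad h_j=c_1/n_j .$$
Note that $h_j\le Kh_1\le\eta\Delta\le\eta$.

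Let $\varphi(0)=0$ and $\varphi'(X)=\min\{1,e^{-(X-1)/\eta}\}$. Then $\varphi$ is concave, equals $X$ on $[0,1]$, and is at most $1+\eta$. Put $w_0=1$, $w_j=\eta/J$ for $j\in[J]$, and $W_j=\sum_{i=0}^jw_i\in[1,1+\eta]$.

**The objective.** Groups $G_J,G_{J-1},\dots,G_1$ of $\lfloor N/(2J)\rfloor$ items each arrive in this order. Given *hidden sets* $Y_j\subseteq G_j$ with $|Y_j|\le kT_j$, define
$$X_j(S)=\sum_{l\ge j}h_l\,|S\cap(G_l\setminus Y_l)|\quad(j\in[J]),\qquad X_0=X_1,$$
$$f(S)=\sum_{j=0}^Jw_j\varphi(X_j(S))+\sum_{j=1}^JW_j\,|S\cap Y_j|\,\big(\varphi(X_j(S)+h_j)-\varphi(X_j(S))\big).$$
Let $f^0$ be the function obtained when all $Y_j$ are empty.

**Lemma C.1.** *The function $f$ is monotone and submodular. Moreover, $f(S)=f^0(S)$ if $S$ contains no hidden item, or if $S\subseteq G_J\cup\dots\cup G_l$ and its only hidden item lies in $Y_l$.*

*Proof.* The term with $j=0$ is a nondecreasing concave function of a nonnegative linear function. For $j\ge1$, the terms with index $j$ sum to
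$$w_j\big[\varphi(X)+\zeta\,(\varphi(X+h_j)-\varphi(X))\big],\qquad X=X_j(S),\quad\zeta=|S\cap Y_j|\,W_j/w_j .$$
This is linear in $\zeta$, with a nonnegative coefficient that is nonincreasing in $X$. It therefore suffices to show that it is nondecreasing and concave in $X$.

We have $\zeta h_j\le\Delta(1+\eta)J/\eta\le\eta$. Both $\psi=\varphi'$ and $\psi=-\varphi''$ are nonnegative and satisfy, almost everywhere,
$$\psi(X+h_j)\ge e^{-h_j/\eta}\psi(X)\ge(1-h_j/\eta)\psi(X).$$
Hence
$$\psi(X)+\zeta\big(\psi(X+h_j)-\psi(X)\big)\ge(1-\zeta h_j/\eta)\psi(X)\ge0 .$$
Since $\varphi'$ is absolutely continuous, this proves the first claim.

For the second claim, let $S'\subseteq G_J\cup\dots\cup G_l$ contain no hidden item. Then $f(S')=f^0(S')$, and $X_j(S')=X_l(S')$ for all $j\le l$. Adding an item of $Y_l$ raises both $f$ and $f^0$ by $W_l\big(\varphi(X_l(S')+h_l)-\varphi(X_l(S'))\big)$. ∎

**Choosing the hidden sets.** Suppose the algorithm stores at most $M$ items, where $(M+1)(kT_J+1)\le\lfloor N/(2J)\rfloor$. For large $N$ this covers all $M\le\gamma N$, for a constant $\gamma>0$.

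Run the algorithm on the groups with objective $f^0$ and no visits. Each item is accessible during an interval of steps, and at most $M+1$ intervals contain any step. Interval graphs are perfect, so each $G_j$ contains $kT_j+1$ items with pairwise disjoint intervals. Let $Y_j$ consist of all of them except the last to arrive.

At any step, at most one hidden item is accessible, and it belongs to the group currently arriving. By Lemma C.1, the run with objective $f$ is identical. When the groups have passed, no hidden item is accessible.

**Some value of $T$ is served badly.** Now issue $T_J$ visits, carried by items of zero marginal value. Number the slots of the slates $1,\dots,n_J$. Let $A_j$ be the set presented in the first $T_j$ visits.

Consider an item of $G_l$ presented in slot $i$, and put $i'=\max\{i,n_1\}$. This presentation contributes $h_l$ to $X_j(A_j)$ only if $i'\le n_j\le n_l$. If there is any such $j$, there are at most $\ln(rn_l/i')/\ln r$ of them. Using $\ln y\le y/e$, its total contribution to $\sum_{j=1}^JX_j(A_j)$ is at most
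$$\frac{c_1}{n_l}\cdot\frac{rn_l}{e\,i'\ln r}=\frac{c_1r}{e\,i'\ln r}.$$
Since $\sum_{i=1}^{n_J}1/i'\le1+(J-1)\ln r$, we obtain
$$\sum_{j=1}^JX_j(A_j)\le\frac{c_1r}e\Big(J-1+\frac1{\ln r}\Big)\le(1-\eta)J .$$
Fix $j$ with $X_j(A_j)\le1-\eta$. Then $X_j(A_j)+h_j\le1$, so
$$f(Y_j\mid A_j)=W_j\,kT_j\,h_j\ge\Delta .$$

**The last item.** Stop after visit $T_j$. Send an item $v^*$ equivalent to $A_j$, by setting $f(S\cup\{v^*\})=f(S\cup A_j)$. This preserves monotonicity and submodularity and changes no earlier oracle answer. Issue one more visit, and pad the stream to length $N$.

Let $F=f(A_j)\le(1+\eta)^2$. The optimum presents $Y_j$ in the first $T_j$ visits and $v^*$ in the last, so $\mathrm{OPT}\ge F+\Delta$. The algorithm gains nothing from $v^*$. Each other item in its last slate adds at most $(1+\eta)h_1$, so its value is at most $F+\eta(1+\eta)\Delta$. Its ratio is therefore at most
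$$1-\frac{(1-\eta-\eta^2)\Delta}{F+\Delta}<1-\frac c\beta .\qquad∎$$

### C.2 Proof of Theorem 4.2

At most $O(\log(kT'/\varepsilon))$ active levels satisfy $2^j\le\mu$, and each queue holds at most $KT'$ items. This gives the resource bounds. Since $\mu$ never decreases, an active level has been active from the start.

Call each repetition of step 3 a *slot*. Let $\ell(i)$ be the level served in slot $i$, with $\ell(i)=-\infty$ if all queues are empty. Put $\lambda_i=\min_{i'\ge i}\ell(i')$, which is nondecreasing in $i$. We write $A$ for the final set and use $2^{-\infty}=0$.

**Bounding the optimum.** Suppose that level $j$ is active and $Q_j$ is empty at the start of some slot. We claim that every earlier item $o$ has $f(o\mid A)<2^j$.

- If $o$ was appended to $Q_j$, it has since been presented.
- If its marginal value was below $2^j$ on arrival, the claim follows from submodularity, because everything then in $Q_j$ has since been presented.
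- It cannot have been refused because $Q_j$ was full. Fewer than $KT'$ removals precede the start of any slot, so $Q_j$ would still be nonempty.

In a slot that serves level $\ell$, the claim applies to level $\ell+1$. In a slot with all queues empty and $\mu>0$, it applies to the lowest active level, whose threshold is at most $2\varepsilon\mu/(kT')\le2\varepsilon\,\mathrm{OPT}/(kT')$. If $\mu=0$, all earlier items have zero value. Hence, for every slot $i$ and every item $o$ that arrived before it,
$$f(o\mid A)\le2^{\lambda_i+1}+\frac{2\varepsilon\,\mathrm{OPT}}{kT'} .$$
Average this over the $K$ slots of a visit, and sum over the optimal items of all visits. We get
$$\mathrm{OPT}\le f(A)+\frac2\beta\sum_i2^{\lambda_i}+2\varepsilon\,\mathrm{OPT}.\tag{4}$$

**Bounding the thresholds.** For a finite $\lambda$, the slots with $\lambda_i=\lambda$ form an interval $\mathcal I$, in which only levels $j\ge\lambda$ are served. Let $A^-$ be the set presented before $\mathcal I$, and let $\Gamma$ be the increase of the algorithm's value during $\mathcal I$.

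The slot just before $\mathcal I$, if there is one, has $\ell(i)=\lambda_i<\lambda$. So all queues of level $j\ge\lambda$ were empty in that slot. Every item served from $Q_j$ during $\mathcal I$ was therefore tested against a set containing $A^-$. By the first-in-first-out rule, that set also contained all items served from $Q_j$ earlier in $\mathcal I$.

By submodularity, if $Q_j$ is served $\nu_j$ times during $\mathcal I$, then $\Gamma\ge2^j\nu_j$. Thus
$$2^\lambda|\mathcal I|=2^\lambda\sum_{j\ge\lambda}\nu_j\le2^\lambda\sum_{j\ge\lambda}2^{-j}\,\Gamma=2\Gamma .$$
Summing over the intervals gives $\sum_i2^{\lambda_i}\le2f(A)$. Substituting this into (4) yields $(1-2\varepsilon)\,\mathrm{OPT}\le(1+4/\beta)f(A)$. ∎
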